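# Limits on the Equivalence Between Support Vector Machines and Finite Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Support Vector Machine (SVM) returns a combination of sections $K(\cdot,y)$ of a positive semi-definite kernel. So does the sparse approximation scheme that Girosi (1997) proved equivalent to it for noiseless data. Girosi asked whether networks with one hidden layer can arise in this way, and gave a polynomial example. We show that, for the logistic, tanh, softplus and SiLU activations, only additive models can be added to that example.

Let $K$ be a kernel on an open subset of $\mathbb R^d$, $d\ge2$, each of whose sections is exactly a polynomial plus a finite network of this type. The size and the parameters of the network may depend on $y$ arbitrarily. Then, up to polynomials, all sections use the same finite set of weight directions, and some finite data set cannot be interpolated. The same holds for every real-analytic activation if $K$ is defined on $\mathbb R^d$ and $K(x,x)$ has polynomial growth. For logistic or tanh networks with an affine polynomial part, exactly $\binom{d+k-1}{k}$ units per section are needed to approximate all polynomials of degree $k\ge2$. For $d\ge2$, interpolation also fails with ReLU networks of any depth. In contrast, we construct a universal kernel whose sections are softplus networks with $1+\lceil\log_2d\rceil$ hidden layers and fewer than $16d$ units.

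## 1 Introduction

One attraction of Support Vector Machines (Vapnik, 1995) is that a change of kernel turns one algorithm into many approximation schemes. Girosi (1997) showed that, on noiseless data, each of these schemes is also a method of sparse approximation, whose dictionary consists of sections of the kernel. Splines, Radial Basis Functions and polynomials are covered by this equivalence. Sigmoidal networks were listed with them, on the experimental evidence that $\tanh(x\cdot y-\theta)$ is sometimes a kernel. In his appendix A.3.1, Girosi asked whether an expansion in functions $\sigma(w_i\cdot x+\theta)$ can be derived from regularization theory. He obtained one for $\sigma(t)=t^k$ and left the sigmoidal case open.

Later work has settled particular candidates. The tanh kernel violates Mercer's condition (Burges, 1999; Smola, Óvári and Williamson, 2001), although it can be conditionally positive definite on a given finite data set (Lin and Lin, 2003). The norm induced by wide ReLU networks is not a Hilbert norm (Ongie, Willett, Soudry and Srebro, 2020). Among regularizers built from the Radon transform, total variation norms give finite networks (Parhi and Nowak, 2021), while the corresponding Hilbert norms give Radial Basis Functions (Unser, 2022). On the positive side, additive models with directions fixed in advance do come from quadratic regularizers (Girosi, Jones and Poggio, 1995).

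These results leave room for some other kernel, perhaps one that spends many units on each support vector and chooses their weights in a complicated way. In this paper we consider all kernels at once. The question is whether a kernel whose sections are exactly finite networks can be *universal*, that is, able to approximate every continuous function on compact sets. Table 1 gives our answers. In each negative case we find a finite set of points on which the kernel matrix is singular.

| Activation | Hidden layers | Domain and assumptions | Universal kernel |
|---|---|---|---|
| logistic, tanh, softplus, SiLU | 1 | any open set | none |
| any real-analytic function | 1 | $\mathbb R^d$, $K(x,x)$ of polynomial growth | none |
| ReLU | any number | any open set | none |
| softplus | $1+\lceil\log_2d\rceil$ | $\mathbb R^d$ | exists |

Table 1: Kernels whose sections are finite networks, in dimension $d\ge2$.

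The paper is organized as follows. Section 2 reduces the question to one about sections and gives a sigmoidal example. Section 3 treats one hidden layer and determines the number of sigmoidal units needed per support vector. Section 4 treats deeper networks, and section 5 collects some remarks. Appendix A contains two lemmas on analytic functions. Appendices B and C work out the consequences of symmetry for smooth and for piecewise affine networks.

## 2 From Support Vector Machines to Networks

Let $\Omega\subset\mathbb R^d$ be open and nonempty. A *kernel* is a real, symmetric, positive semi-definite function on $\Omega\times\Omega$. We write $\mathcal H$ for its Reproducing Kernel Hilbert Space (RKHS) and $K_y=K(\cdot,y)$ for its *sections*. Given the values of $f\in\mathcal H$ at $x_1,\dots,x_l$, Girosi's scheme minimizes

$$E[a]=\frac12\Big\|f-\sum_{i=1}^la_iK_{x_i}\Big\|_{\mathcal H}^2+\epsilon\|a\|_1 .\tag{1}$$

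Up to a constant this is the dual objective of the noiseless SVM. Adding the constraint $\sum a_i=0$ corresponds to giving the SVM an offset.

If every section is a finite network, so is every solution. Conversely, sampling a large multiple of $K_y$ at the single point $y$ produces a nonzero multiple of $K_y$ as the solution. Thus the solutions are always networks exactly when the sections are.

With an offset, sampling a large multiple of $K_y-K_{y_0}$ at $y$ and $y_0$ gives the same conclusion for the centered kernel

$$K(x,y)-K(x,y_0)-K(y_0,y)+K(y_0,y_0),$$

which defines the same SVM. It is therefore enough to study sections.

A continuous kernel is *universal* if the span of its sections is dense in the continuous functions on every compact subset of $\Omega$. By the Hahn–Banach theorem, this holds if $\iint K\,d\mu\,d\mu>0$ for every nonzero signed measure $\mu$ of compact support.

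We call a symmetric function $K$ *degenerate* if there are distinct points $x_i$ and a nonzero vector $\gamma$ with

$$\sum_i\gamma_i=0,\qquad\sum_i\gamma_iK(x_i,x_j)=0\quad\text{for all }j.\tag{2}$$

For a kernel, (2) implies $\sum\gamma_iK_{x_i}=0$, so $\sum\gamma_ig(x_i)=0$ for all $g\in\mathcal H+\mathbb R$. Every such $g$ then misses one of the data values $\operatorname{sign}\gamma_i$ by at least 1. In particular, a degenerate kernel is not universal.

**Example:** Let $S(t)=1/(1+e^{-t})$ be the logistic function. The classical Cauchy kernel, in exponential coordinates, is

$$\kappa(s,t)=\frac1{e^{-s}+e^{-t}}=e^tS(s-t)=\int_0^\infty e^{-\lambda e^{-s}}e^{-\lambda e^{-t}}\,d\lambda .\tag{3}$$

Each section is a single logistic unit. The integral shows that $\kappa$ is a kernel, and by uniqueness of the Laplace transform $\iint\kappa\,d\mu\,d\mu=0$ forces $\mu=0$. In one dimension, therefore, Girosi's question has a positive answer with a universal kernel. For unit vectors $e_i\in\mathbb R^d$ we also obtain the additive kernels

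$$K(x,y)=\sum_{i=1}^m\kappa(e_i\cdot x,\;e_i\cdot y),\tag{4}$$

whose sections have $m$ units. Their weight directions do not depend on the data. We show next that this limitation cannot be removed.

## 3 Networks with One Hidden Layer

A *$\sigma$-network with $m$ units* is a function

$$p(x)+\sum_{j=1}^mc_j\,\sigma(w_j\cdot x+\theta_j),\tag{5}$$

where $p$ is a polynomial. Throughout this section $d\ge2$, every section of the kernel $K$ agrees on $\Omega$ with some $\sigma$-network, and one of the following holds:

**(a)** $\sigma$ is the logistic function $S$, $\tanh$, the softplus function $\log(1+e^t)$, or the SiLU function $tS(t)$;

**(b)** $\sigma$ is real-analytic on $\mathbb R$, $\Omega=\mathbb R^d$, and $K(x,x)$ is bounded by a polynomial.

We assume no bound on the number of units, and no regularity of the parameters as functions of $y$.

### 3.1 Consequences of symmetry

By lemma A.1 there is an open ball $B\subset\Omega$ such that, for $x\in\Omega$ and $y\in B$,

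$$K(x,y)=p_y(x)+\sum_{j=1}^mc_j(y)\,\sigma(u_j(x,y)),\qquad u_j=w_j(y)\cdot x+\theta_j(y).\tag{6}$$

Here all coefficients are analytic in $y$, and $\deg p_y<q$ for a fixed $q\ge1$. If every section has at most $m_0$ units, we can take $m\le m_0$.

In case (a), lemma B.3 allows us to assume more, without increasing $m$: *whenever $w_j$ is not constant, $c_j$ is constant and $u_j$ is affine in $y$ as well as in $x$.*

In both cases we move the units with $w_j\equiv0$ into $p_y$, and shrink $B$ so that the other $w_j$ never vanish. A unit is *fixed* if the line $\mathbb Rw_j(y)$ does not depend on $y\in B$, and *turning* otherwise. Let $e_1,\dots,e_r$ be unit vectors spanning the distinct fixed lines, so that $r\le m$. Let $E$ be the union of these lines and the origin.

### 3.2 Consequences of positivity

We use two standard facts, both obtained from difference quotients. Let a kernel $L$ be smooth on $B\times B$, and let $P$ be a differential operator with constant real coefficients. Then $P_xP_yL$ is a kernel on $B$. Moreover, every smooth $g$ in the RKHS of $L$ satisfies

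$$|Pg(z)|^2\le\|g\|^2\,(P_xP_yL)(z,z),\qquad z\in B.\tag{7}$$

If $L$ is analytic on $B\times B$, then (7) and the Cauchy estimates give $|\partial^\alpha g|\le M\|g\|\,\alpha!\,\rho^{-|\alpha|}$ locally in $B$, with $M,\rho>0$ independent of $g$ and $\alpha$. When the sections are smooth, these bounds pass from their span to its closure. Every element of the RKHS is then analytic on $B$.

Fix an arbitrary vector $v_0$ and vectors $v_i\perp e_i$, $1\le i\le r$, and put

$$D=\partial_{v_0}\partial_{v_1}\cdots\partial_{v_r}.$$

Our aim is to show that a power of $D$ annihilates all the sections.

*An auxiliary kernel.* In case (b) put $L=K$. In case (a) put $L=D_x^qD_y^qK$, which is a kernel on $B$. The operator $D_x^q$ removes $p_y$ and the fixed units from (6), so

$$L=D_x^qD_y^q\sum_{j\text{ turning}}c_j\,\sigma(u_j),$$

with constants $c_j$ and polynomials $u_j$. This formula defines an analytic function on $\mathbb R^d\times\mathbb R^d$. It has polynomial growth, because the derivatives of $\sigma$ of positive order are bounded. By lemma A.2 it is a kernel on $\mathbb R^d$.

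In both cases, then, $L$ is a kernel on $\mathbb R^d$ with smooth sections, it is analytic on $B\times B$, and $L(x,x)\le C(1+|x|)^{2N}$ for some $C$ and $N$. Every $g$ in its RKHS satisfies

$$|g(x)|\le\sqrt C\,\|g\|\,(1+|x|)^N.\tag{8}$$

In particular, the Fourier transform $\widehat{L_y}$ is a tempered distribution whose order is bounded independently of $y$.

*The support of $\widehat{L_y}$.* For $y\in B$, the function $L_y$ is a polynomial plus finitely many products of a polynomial and a function of $w_j(y)\cdot x$. Suppose that $\xi\ne0$ lies on none of the lines $\mathbb Rw_j(y)$. Choose $b_j\perp w_j(y)$ with $b_j\cdot\xi\ne0$. A power of $\partial_\xi\prod_j\partial_{b_j}$ annihilates $L_y$, and its symbol does not vanish at $\xi$. Hence $\widehat{L_y}$ vanishes near $\xi$.

Now fix $\xi\notin E$. For a turning unit, the condition $\xi\in\mathbb Rw_j(y)$ defines a proper analytic subset of $B$, which is nowhere dense. Choose $y_0$ outside these finitely many subsets. By continuity there are neighborhoods $B'$ of $y_0$ and $U\not\ni0$ of $\xi$ such that no line $\mathbb Rw_j(y)$, $y\in B'$, meets $U$. For $\chi\in C_c^\infty(U)$, the function

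$$h(y)=\langle\widehat{L_y},\chi\rangle=\int L(x,y)\,\hat\chi(x)\,dx$$

therefore vanishes on $B'$.

By (8), the real and imaginary parts of $g\mapsto\int g\hat\chi$ are bounded functionals on the RKHS of $L$. Their representers are the real and imaginary parts of $h$. Thus $h$ is analytic on $B$, and so it vanishes on all of $B$. We conclude that

$$\operatorname{supp}\widehat{L_y}\subset E\qquad\text{for all }y\in B.$$

*A differential equation.* The symbol of $D$ vanishes on $E$. A distribution of order less than $n_0$ is annihilated by the $n_0$-th power of any smooth function that vanishes on its support. Hence $D^{n_0}L_y=0$ for some $n_0\ge1$ and all $y\in B$.

With $n=n_0+q$ we get $D_x^nD_y^nK=0$ on $B\times B$ in both cases. Applying (7) to $K$ gives

$$D^nK_y=0\ \text{ on }B,\qquad\text{for every }y\in\Omega.\tag{9}$$

By analyticity, a network representing $K_y$ satisfies this equation on all of $\mathbb R^d$. The exponent $n$ may depend on the $v_i$, but not on $y$.

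*The weight directions.* Group the units of such a network by direction, writing it as

$$p(x)+\sum_{i=1}^rg_i(e_i\cdot x)+\sum_kh_k(z_k\cdot x),$$

where no two of the vectors $e_i,z_k$ are parallel. Fix $k$. Take $v_0=z_k$, and choose $v_i\perp e_i$ with $v_i\cdot z_k\ne0$.

Differentiate (9) repeatedly along $z_k$, to remove $p$. For each $k'\ne k$, differentiate also along a vector orthogonal to $z_{k'}$ but not to $z_k$. What remains is a nonzero multiple of a derivative of $h_k$, so $h_k$ is a polynomial. In case (a) it has at most linear growth and is therefore affine.

*A singular matrix.* Since $d\ge2$, all the $v_i$ can be taken nonzero. Write $\Delta_vg(x)=g(x+v)-g(x)$. For small $t>0$, evaluating $\prod_i\Delta_{tv_i}^ng$ at the center of $B$ gives a finite combination of values of $g$ at points of $B$. The combination is nontrivial, because its symbol $\prod_i(e^{\sqrt{-1}\,tv_i\cdot\xi}-1)^n$ is not identically zero. It is also an iterated integral of $D^ng$, so it annihilates the constants and, by (9), every section. This is (2).

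We have proved the following:

**Statement 3.1** *Let $d\ge2$, let every section of the kernel $K$ be a $\sigma$-network, and assume (a) or (b). Then $K$ is degenerate. Moreover, there are unit vectors $e_1,\dots,e_r$ such that, in any network representing any section, the units parallel to any other direction add up to a polynomial. In case (a) this polynomial is affine. If every section has at most $m$ units, one can take $r\le m$.*

### 3.3 The number of units per support vector

Assume (a), and suppose that every section has the form (5) with $p$ affine and at most $m$ units. Let $k\ge2$, and let $M=\binom{d+k-1}{k}$ be the dimension of the space of homogeneous polynomials of degree $k$.

If $m<M$, some nonzero homogeneous polynomial $Q=\sum Q_\alpha x^\alpha$ of degree $k$ vanishes at $e_1,\dots,e_r$. The operator $Q(\partial)$ annihilates affine functions and all smooth functions of $e_i\cdot x$. By statement 3.1 it annihilates every SVM solution. It therefore annihilates their uniform limits on any ball, in the sense of distributions. But $Q(\partial)Q=\sum\alpha!\,Q_\alpha^2>0$, so $Q$ is not such a limit. This duality argument, like the difference operator above, is standard in the theory of ridge functions (Pinkus, 2015).

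Conversely, the $k$-th powers of linear forms span the homogeneous polynomials of degree $k$. Choose $e_1,\dots,e_M$ so that the $(e_i\cdot x)^k$ form a basis. Differentiation shows that the $(e_i\cdot x)^j$, $j\le k$, span all polynomials of degree at most $k$.

Take the kernel (4) with these directions. If a compactly supported measure $\mu$ annihilates its sections, then $\iint K\,d\mu\,d\mu=0$. The image of $\mu$ under each map $x\mapsto e_i\cdot x$ is then zero, so $\mu$ annihilates all polynomials of degree at most $k$. By the Hahn–Banach theorem they can all be approximated. Since $\tanh t=2S(2t)-1$, logistic and tanh units are interchangeable, and we obtain:

**Statement 3.2** *Let $d,k\ge2$ and let $\sigma$ be as in (a). Suppose that every section of a kernel is an affine function plus at most $m$ units. If the sections and the constants can approximate every polynomial of degree at most $k$ uniformly on some ball, then*

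$$m\ge\binom{d+k-1}{k}.$$

*For logistic and tanh units the bound is attained by a kernel on $\mathbb R^d$, with approximation on every compact set.*

## 4 Networks with Several Hidden Layers

### 4.1 ReLU networks

A finite ReLU network of any depth computes a continuous function that is affine on each of finitely many convex polyhedra covering $\mathbb R^d$. We call such functions *piecewise affine*. Let $K$ be a symmetric function with piecewise affine sections; positivity will not be needed. To prove degeneracy for $d\ge2$ we may restrict $K$ to a two-dimensional disc.

Write $X=(1,x)$ and $Y=(1,y)$. By lemma C.1, on a smaller disc $B$ we have

$$K(x,y)=Q(x,y)+\sum_ic_i\,|\det(X,Y,p_i)|,\tag{10}$$

where $Q$ is affine in each variable, the sum is finite, and the $p_i\in\mathbb R^3$ are fixed nonzero vectors.

For $y\in B$, extend $K_y$ to the cone over $B$ by setting $G_y(\lambda,\lambda x)=\lambda K(x,y)$ for $\lambda>0$. Then $G_y$ is a linear function plus terms that are invariant under translation along the $p_i$. For any $p\ne0$ and small $t>0$, the operator $\Delta_{tp}^2\prod_i\Delta_{tp_i}$ therefore annihilates every $G_y$. Expanding it gives

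$$\sum_k\beta_k\,G_y(V+s_k)=0$$

for all $V$ in some open subset of the cone. The vectors $s_k$ are distinct, the $\beta_k$ are nonzero, and neither depends on $y$.

Two vectors $V+s_k$ and $V+s_l$ are proportional only if $V\in-s_k+\mathbb R(s_l-s_k)$. Choose $V$ off these finitely many lines, and write $V+s_k=(\lambda_k,\lambda_kx_k)$. The points $x_k\in B$ are then distinct. The nonzero numbers $\gamma_k=\beta_k\lambda_k$ satisfy $\sum_k\gamma_kK(x_k,y)=0$ for all $y\in B$. They also sum to zero, since the difference operator annihilates linear functions. This proves:

**Statement 4.1** *Let $\Omega\subset\mathbb R^d$ be open and nonempty, with $d\ge2$. Every symmetric function on $\Omega\times\Omega$ whose sections are piecewise affine is degenerate. In particular, if the sections of a kernel are finite ReLU networks, of any depths and widths, the kernel is neither strictly positive definite nor universal.*

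### 4.2 Softplus networks

The softplus function $\sigma(t)=\log(1+e^t)$ is a smooth version of the ReLU, but here depth changes the answer. For $\tau\in\{0,1\}$ define

$$A_\tau(x,y)=\sum_{i=1}^d\sqrt{\tau+e^{x_i}+e^{y_i}},\qquad K(x,y)=\log\frac{A_1(x,y)}{A_0(x,y)}.\tag{11}$$

Positivity follows by the usual Laplace transform method (Berg, Christensen and Ressel, 1984). We use the classical formulas

$$\log\frac{A_1}{A_0}=\int_0^\infty\big(e^{-\lambda A_0}-e^{-\lambda A_1}\big)\frac{d\lambda}\lambda,\qquad e^{-\lambda\sqrt z}=\int_0^\infty e^{-\xi z}\eta_\lambda(\xi)\,d\xi,$$

where $\eta_\lambda(\xi)=\lambda(4\pi\xi^3)^{-1/2}e^{-\lambda^2/(4\xi)}>0$. By Tonelli's theorem,

$$K(x,y)=\int_{(0,\infty)^d}\phi_\xi(x)\,\phi_\xi(y)\,\rho(\xi)\,d\xi,$$

where

$$\phi_\xi(x)=\exp\Big(-\sum_i\xi_ie^{x_i}\Big),\qquad\rho(\xi)=\big(1-e^{-\sum_i\xi_i}\big)\int_0^\infty\prod_i\eta_\lambda(\xi_i)\,\frac{d\lambda}\lambda>0.$$

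Hence $K$ is a kernel. Suppose that $\mu$ has compact support and $\iint K\,d\mu\,d\mu=0$. Then $\int\phi_\xi\,d\mu=0$ for all $\xi\in(0,\infty)^d$. The image of $\mu$ under the injective map $x\mapsto(e^{x_1},\dots,e^{x_d})$ has zero Laplace transform, so $\mu=0$. Thus $K$ is universal.

It remains to compute $K_y$ by a network. Suppose first that $d$ is a power of two. With $b=\log(\tau+e^{y_i})$, the logarithm of the $i$-th term of $A_\tau$ is

$$\tfrac12\big(b+\sigma(x_i-b)\big).$$

All these logarithms are obtained from a first hidden layer of $2d$ units. The identity

$$\log(e^s+e^t)=\sigma(s)-\sigma(-s)+\sigma(t-s)$$

merges two of them using three units in the next layer. We arrange the merges in a binary tree, as one does to compute a maximum with ReLU units (Arora, Basu, Mianjy and Mukherjee, 2018). Two such trees give $\log A_1$ and $\log A_0$, with $2d+6(d-1)<8d$ units in total.

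For general $d$, use the next power of two and set the extra coordinates of $x$ and $y$ to zero. The condition $\iint K\,d\mu\,d\mu>0$ survives this restriction. We have shown:

**Statement 4.2** *For every $d$ there is a universal, strictly positive definite kernel on $\mathbb R^d$ whose sections are softplus networks with $1+\lceil\log_2d\rceil$ hidden layers and fewer than $16d$ units.*

## 5 Conclusions and remarks

In dimension at least two, and for the activations in (a), an SVM that always returns a finite network with one hidden layer is an additive model plus a polynomial. Its directions are fixed before any data are seen. The same is true of the sparse scheme (1). We close with some observations.

- The error caused by fixed directions does not disappear with more data. For $d\ge2$, Maiorov (1999) proved that the worst-case $L_2$ error of approximating the unit ball of the Sobolev space $W_2^s$ on a ball, by sums of $n$ ridge functions, has order $n^{-s/(d-1)}$. Suppose that the sections have at most $m$ units as in statement 3.2. Then every SVM solution is a sum of at most $m+1$ ridge functions. Its worst-case error is at least a constant times $(m+1)^{-s/(d-1)}$, however many support vectors it has.

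- Some restriction on the activation or on the growth is necessary. The universal kernel $e^{x\cdot y}$ has one exponential unit per section. On a bounded domain it can also be written with any sigmoid that equals $e^t$ for $t\le0$. The restriction $d\ge2$ is necessary as well, as shown by (3) and by the triangular kernel $\max(0,1-|x-y|)$.

- The negative results concern exact representation by a kernel chosen independently of the data. They do not rule out approximating sections by networks, tuning the kernel to the sample, or using regularizers that are not quadratic.

- With the kernel of statement 4.2, the quadratic program (1) trains a deep softplus network, and sparsity removes whole subnetworks. In the plane, statements 3.1 and 4.2 show that the least depth of a universal softplus kernel is exactly two hidden layers.

- We have not determined this least depth for $d\ge3$. We also leave open the case of deep tanh networks, and that of other analytic sigmoids, such as the error function, on bounded domains.

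## A Two Lemmas on Analytic Functions

**Lemma A.1** *Let $\sigma$ be real-analytic on $\mathbb R$, and let $K$ be a symmetric function whose sections are $\sigma$-networks. Then (6) holds on some ball $B$, with analytic coefficients. If every section has at most $m_0$ units, one can take $m\le m_0$.*

*Proof.* We first recall why the common zero set of any family of analytic functions on an analytic manifold is a countable union of analytic submanifolds. Use induction on the dimension, the case of dimension zero being trivial, and treat each connected component separately. If all the functions vanish identically there is nothing to prove. Otherwise take one, $g\not\equiv0$. In a chart, every zero of $g$ has finite order, so it lies on one of the countably many hypersurfaces $\{\partial^\alpha g=0,\ \nabla\partial^\alpha g\ne0\}$. Apply the induction hypothesis to these hypersurfaces.

Let $N_{m,q}(\pi,x)$ be the network (5) with $m$ units, $\deg p<q$ and parameter vector $\pi$. By symmetry, $K(x,\cdot)$ is analytic for each $x$. Therefore

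$$Z_{m,q}=\{(y,\pi):K(x,y)=N_{m,q}(\pi,x)\text{ for all }x\in\Omega\}$$

is a countable union of analytic submanifolds.

The projections of the $Z_{m,q}$ to the variable $y$ cover $\Omega$. If a bound $m_0$ is given, those with $m\le m_0$ suffice. By Sard's theorem, the projection is a submersion at some point of one of the submanifolds. The implicit function theorem then gives an analytic map $y\mapsto\pi(y)$ on a ball, with $(y,\pi(y))\in Z_{m,q}$. ∎

The second lemma is a known continuation principle, which we prove for completeness.

**Lemma A.2** *If $L$ is real-analytic on $\mathbb R^d\times\mathbb R^d$ and is a kernel on a ball $B$, then it is a kernel on $\mathbb R^d$.*

*Proof.* Symmetry extends by analyticity. Call a tuple $(z_1,\dots,z_n)$ *good* if $(\mu\otimes\mu)L\ge0$ for every real finite combination $\mu$ of values and derivatives at its points. Tuples in $B$ are good, by difference quotients.

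Fix a closed ball $B_1\supset B$. There is $\rho>0$ such that the Taylor series of $L$ at each point of $B_1\times B_1$ converges to $L$ on the polydisc of radius $\rho$. Let $(z_i)$ be a good tuple in $B_1$, let $|z_i'-z_i|<\rho$, and let $\mu=\sum\mu_i$ with $\mu_i$ supported at $z_i'$.

Define $\mu^{(k)}g$ by applying each $\mu_i$ to the Taylor polynomial of $g$ of degree $k$ at $z_i$, and summing over $i$. Then $\mu^{(k)}$ is supported on the good tuple, and

$$0\le(\mu^{(k)}\otimes\mu^{(k)})L\longrightarrow(\mu\otimes\mu)L.$$

So $(z_i')$ is good. Every tuple in $B_1$ is reached from a tuple in $B$ by finitely many such steps, and $B_1$ was arbitrary. ∎

## B Symmetric Networks

We compare the poles of the two sides of $K(x,y)=K(y,x)$. Identifying tanh units by their poles is an idea used by Fefferman (1994). Our parameters are unknown functions defined only on a ball, so we make the comparison algebraically. We need the following special case of a theorem of Ax (1971):

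*If $g_1,\dots,g_n$ are real-analytic on a ball and linearly independent over $\mathbb Q$ modulo constants, then the field $\mathbb R(g_1,\dots,g_n,e^{g_1},\dots,e^{g_n})$ has transcendence degree at least $n+1$ over $\mathbb R$.*

Let $T$ be the ring of finite sums of products $a(x)b(y)$, with $a$ and $b$ analytic on $B$. It is an integral domain, and we write $F$ for its field of fractions. Let $T_0\subset T$ consist of the functions $a(x)+b(y)$. A function $h\in T$ lies in $T_0$ exactly when $\nabla_xh$ does not depend on $y$. In that case $e^h\in T$.

**Lemma B.1** *If $h_1,\dots,h_k\in T$ are linearly independent over $\mathbb Q$ modulo $T_0$, then $e^{h_1},\dots,e^{h_k}$ are algebraically independent over $F$.*

*Proof.* Suppose that $P(e^{h_1},\dots,e^{h_k})=0$, where $P\ne0$ has coefficients in $T$. Let $a_1,\dots,a_s$ be the functions of $x$ that occur in these coefficients and in the $h_i$. Put $n=s+1$. Almost every tuple $(y_1,\dots,y_n)\in B^n$ has the following two properties.

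First, $P$ remains a nonzero polynomial after each substitution $y=y_\nu$, because its coefficients are analytic.

Second, the $nk$ functions $h_i(\cdot,y_\nu)$ are linearly independent over $\mathbb Q$ modulo constants. Indeed, let $(q_{i\nu})$ be a nonzero rational array. By hypothesis, the analytic function $\sum q_{i\nu}\nabla_xh_i(x,y_\nu)$ depends on at least one $y_\nu$. It therefore vanishes identically in $x$ only for a null set of tuples, and there are only countably many arrays.

For such a tuple, all the $h_i(\cdot,y_\nu)$ lie in $\mathbb R(a_1,\dots,a_s)$. For each $\nu$, their $k$ exponentials are algebraically dependent over this field. The total transcendence degree is thus at most $s+n(k-1)<nk$, contradicting Ax's theorem. ∎

**Lemma B.2** *Let $u_1,\dots,u_n\in T\setminus T_0$ be distinct up to sign, and let $P_j$ be polynomials over $F$. If $\sum_jP_j(S(u_j))\in F$, then every $P_j$ is constant.*

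*Proof.* Discard the constant $P_j$, and suppose that some terms remain. The classes of the $u_j$ generate a free abelian subgroup of the vector space $T/T_0$. Let $h_1,\dots,h_k\in T$ represent a basis, and put $Z_i=e^{h_i}$. By lemma B.1, $R=F[Z_1^{\pm1},\dots,Z_k^{\pm1}]$ is a ring of Laurent polynomials, so it has unique factorization. In this ring

$$e^{-u_j}=\alpha_jZ^{n_j},\qquad0\ne\alpha_j\in F,\quad0\ne n_j\in\mathbb Z^k.$$

We find an irreducible element that divides exactly one of the denominators $1+e^{-u_j}$.

The $u_i$ that are rational multiples of $u_1$ generate a cyclic group $\mathbb Zu$. Write them as $u_i=k_iu$. The numbers $|k_i|$ are distinct; let $|k_j|$ be the largest. The element $W=e^{-u}$ is a nonconstant monomial of $R$. The cyclotomic polynomial of order $2|k_j|$, evaluated at $W$, has at least two terms and so is not a unit. Let $\pi$ be one of its irreducible factors.

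Modulo $\pi$, $W$ is a primitive root of unity of order $2|k_j|$. Hence $\pi$ divides $1+W^{k_j}=1+e^{-u_j}$, and it does not divide $1+W^{k_i}$ when $|k_i|<|k_j|$.

Suppose that $\pi$ divides $1+e^{-u_i}$ for some $u_i$ that is not a rational multiple of $u_1$. There are two cases.

- If $n_i$ and $n_j$ are linearly independent, two independent monomials are congruent to elements of $F$. Then $R/(\pi)$ has transcendence degree at most $k-2$ over $F$. This is impossible, since an irreducible hypersurface has dimension $k-1$.
- Otherwise $an_i=bn_j$ for nonzero integers $a,b$. Then $e^{-2(au_i-bu_j)}$ belongs to $F$ and is congruent to 1. Since $F$ embeds in $R/(\pi)$, it equals 1. Thus $au_i=bu_j$, a contradiction.

It follows that $P_j(S(u_j))$ has negative $\pi$-adic valuation. Every other term, and every element of $F$, has nonnegative valuation. This contradicts the hypothesis. ∎

**Lemma B.3** *Let $\sigma$ be as in (a), and let a symmetric function $K$ satisfy (6). Without increasing $m$, one can arrange that every unit with nonconstant $w_j$ has $c_j$ constant and $u_j$ affine in each variable.*

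*Proof.* Rewrite tanh units as logistic units. For each of the three remaining activations, $\sigma(-t)$ equals $\pm\sigma(t)$ plus an affine function of $t$. After merging units, and enlarging $q$ if necessary, we may assume that the $u_j$ are distinct up to sign and that no $c_j$ vanishes identically.

Put $\tilde u_j(x,y)=u_j(y,x)$. Collecting terms in $K(x,y)-K(y,x)=0$ on $B\times B$ gives

$$\sum_uC_u\,\sigma(u)\in T,\qquad C_u=c_u(y)-\tilde c_u(x).\tag{12}$$

Here $u$ runs over the $u_j$ and $\tilde u_j$, taken up to sign. We have $c_u=\pm c_j$ if $u=\pm u_j$, and $c_u=0$ if there is no such $j$. The function $\tilde c_u$ is defined in the same way from the $\tilde u_j$.

Choose vectors $a,b$ such that $u_a=a\cdot\nabla_xu$ and $u_b=b\cdot\nabla_yu$ are not identically zero for any of the finitely many $u\notin T_0$. Apply $(a\cdot\nabla_x)(b\cdot\nabla_y)$ to (12). This operator annihilates $C_u$, so each term becomes

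$$C_uu_au_b\,\sigma''(u)+t_u\,\sigma'(u),\qquad t_u\in T.\tag{13}$$

Since $S'=S-S^2$, both $\sigma'(t)$ and $\sigma''(t)$ are polynomials in $S(t)$ with coefficients in $\mathbb R[t]$, and $\sigma''$ has the higher degree. Its leading term is $2S^3$ for the logistic function, $-S^2$ for softplus, and $2tS^3$ for SiLU.

If $u\in T_0$, then $S(u)\in F$ and (13) lies in $F$. Lemma B.2, applied to the other terms, gives $C_u=0$ for every $u\notin T_0$.

Now let $w_j$ be nonconstant, so that $u=\pm u_j\notin T_0$. Then $c_u(y)=\tilde c_u(x)$ on $B\times B$. Both sides are therefore constant, and the constant is nonzero. Hence $c_j$ is constant and $u_j=\pm\tilde u_i$ for some $i$. The left side of this equality is affine in $x$, and the right side is affine in $y$. ∎

## C Symmetric Piecewise Affine Functions

**Lemma C.1** *A symmetric function on an open disc $\Omega\subset\mathbb R^2$ whose sections are piecewise affine has the form (10) on a smaller disc.*

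*Proof.* *Uniform bounds.* Let $A_n$ be the set of $y$ for which $K_y$ has three properties:

1. it is $n$-Lipschitz;
2. it has at most $n$ breakpoints on every segment;
3. it is affine on every segment $[y,x]\subset\Omega$ of length at most $1/n$.

The sets $A_n$ cover $\Omega$. By Baire's theorem, some $A_n$ is dense in a disc $B$, which we take of diameter less than $1/n$.

Let $y_k\in A_n$ tend to $y\in B$. Then $K_{y_k}\to K_y$ pointwise, because $K(x,\cdot)$ is continuous. The Lipschitz bound makes the convergence locally uniform, so the three properties pass to the limit on $B$. In particular $K$ is jointly continuous on $B\times B$, and $K_y$ is affine on $[y,x]$ for all $x,y\in B$.

*The restriction to a chord.* On a chord $z+tv$ of $B$, the function $K(z+sv,z+tv)$ is affine in each of $s$ and $t$ in the region $s\ge t$. There it equals $\alpha+\beta s+\gamma t+\eta st$ for some constants. Thus $K(x,x)$ has degree at most two on every chord, and so it is a polynomial of degree at most two.

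Let $Q$ be the symmetric function, affine in each variable, with $Q(x,x)=K(x,x)$. On the chord, $K-Q=\frac12(\beta-\gamma)|s-t|$. Consequently, for $x_1\ne y_1$,

$$K(x,y)-Q(x,y)=|x_1-y_1|\,\nu(a,b),\tag{14}$$

where $\nu$ depends only on the slope $a$ and the intercept $b$ of the line through $x$ and $y$.

*The dual plane.* The lines through $y$ form the line $\ell_y=\{(a,y_2-ay_1):a\in\mathbb R\}$ in the $(a,b)$ plane. For small $t>0$,

$$\varphi_y(a):=\nu(a,y_2-ay_1)=t^{-1}(K-Q)\big(y+t(1,a),\,y\big).$$

Hence $\varphi_y(a)$ is jointly continuous, and it is piecewise affine in $a$ with at most $n$ breakpoints.

Choose $y^0\in B$ for which the number $r$ of breakpoints is largest. Surround these breakpoints by small open intervals with disjoint closures. For $y$ near $y^0$, each interval contains a breakpoint of $\varphi_y$, since a limit of affine functions is affine. By maximality each contains exactly one, and there are no others.

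Choose a point of $\ell_{y^0}$ in the interior of each of the $r+1$ parts outside these intervals. Near the $i$-th point, $\nu$ is affine along every $\ell_y$ with $y$ near $y^0$. In particular, it is affine there along three fixed families of parallel lines. Two families make it affine in each of two coordinates, and the third removes the mixed term. So $\nu$ agrees near this point with an affine function $\nu_i(a,b)$.

For $y$ in a small disc $B'$ about $y^0$, the successive pieces of $\varphi_y$ are therefore the restrictions of $\nu_0,\dots,\nu_r$ to $\ell_y$. Put $\delta_i=\nu_i-\nu_{i-1}$. Along $\ell_y$ this function vanishes at the $i$-th breakpoint. Its slope has a constant sign $\varepsilon_i$ if $B'$ is small enough. On all lines that meet $B'$ we thus have

$$\nu=\nu_*+\frac12\sum_{i=1}^r\varepsilon_i|\delta_i|,\qquad\nu_*=\frac{\nu_0+\nu_r}2.\tag{15}$$

*Return to the original plane.* For an affine function $\delta(a,b)$, the product $(x_1-y_1)\,\delta(a,b)$ is a fixed linear combination of

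$$x_1-y_1,\qquad x_2-y_2,\qquad x_1y_2-x_2y_1.$$

It therefore equals $\det(X,Y,p)$ for a fixed $p\in\mathbb R^3$. Substituting (15) in (14) gives terms of the form required in (10), together with one term $\operatorname{sign}(x_1-y_1)\det(X,Y,p_*)$.

All the other terms are continuous on $B'\times B'$, so $\det(X,Y,p_*)$ must vanish when $x_1=y_1$. It is then a constant multiple of $x_1-y_1$. The last term is thus a multiple of $|x_1-y_1|$, which also has the required form. ∎
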